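# Box counting of multi-dimensional surfaces with unequal resolutions

Claude

*Autonomous unpublished manuscript*

The box dimension of a surface can be read from its total oscillation over a grid of small cubes. We ask what is measured when the cells have unequal sides $2^{-ja_1},\dots,2^{-ja_N}$, and how this depends on the orientation of the grid. For every nonconstant continuous function on $[0,1]^N$, $N\ge2$, almost every orientation gives the same exponent. We characterize the functions of $\mathbf a$ that occur as this typical exponent. In every dimension and for every cell shape, we find the best possible bound on the Hausdorff dimension of the orientations at which the exponent exceeds $\kappa>1$ times its typical value. For $\mathbf a=(1,a)$ and $\kappa<a$, the bound is $(a-\kappa)/(a-1)$. For Hölder surfaces, the box dimension of line transects, with counts pooled over parallel lines, is therefore constant in almost every direction. The exceptional directions can have nearly full dimension, even for stationary fields. Finally, wavelet shrinkage consistently estimates the typical exponent of a Hölder surface observed in Gaussian noise, provided that the exponent exists as a limit.

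**AMS 2000 subject classifications:** Primary 28A80; secondary 60G60, 62G08.

**Keywords and phrases:** Box dimension, Exceptional set, Index-β Gaussian field, Line transect, Oscillation, Wavelet shrinkage.

## 1. INTRODUCTION

### 1.1 General aspect

Lay a grid over a rough surface and record, in each cell, the difference between the highest and the lowest point. The sum of these differences is the total oscillation, Osc. Suppose that the surface is the graph $G_x$ of a continuous function $x$ on $[0,1]^N$ and that the cells are cubes of side $2^{-j}$. Then the number of boxes needed to cover $G_x$ is of order $2^{Nj}+2^j\,\mathrm{Osc}$, and turning the grid changes it by a bounded factor only. This relation was used in [6, 13, 14] to connect the box dimension with wavelet coefficients, and in [22, 23] to estimate it from noisy data.

Taheriyoun and Wang [22] point out that surfaces are often recorded with a different resolution on each axis. They define the total oscillation for a vector of resolutions and ask which gridding is preferable. Their equation (7) states that unequal resolutions again return the box dimension. However, a cell with unequal sides $2^{-ja_1},\dots,2^{-ja_N}$ becomes more elongated as $j$ grows, and it is no longer comparable with its own rotations. What does the total oscillation measure on such a grid, and how much does it depend on the way the grid is turned?

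Write the mean oscillation per cell as roughly $2^{-j\omega}$. We show that $\omega$ takes one value $\omega^*(\mathbf a)$ for almost every orientation, and that no orientation gives a smaller value. The function $\omega^*$ is not determined by the box dimension, and three simple conditions describe all its possible forms. Our main result, Theorem 3.3, gives the sharp bound on the dimension of the orientations with $\omega>\kappa\omega^*$. These results need only continuity of the surface.

The closest earlier work concerns projections of sets. Falconer and Howroyd [10] proved that the box dimensions of projections are almost surely constant. Falconer [9] gave a proof by capacities, with bounds on the exceptional subspaces. The proof of our Theorem 3.1 and of the upper bound in Theorem 3.3 adapts the energy and Fourier arguments of [8, 9] to level sets. A projection at a given scale corresponds to a cell with two different side lengths. Here all $N$ sides may differ, and we also prove that the resulting bound is best possible. The examples follow the tradition of the lattice examples of Kaufman and Mattila [16], and use a product construction in the manner of Kaufman [15].

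Coverings by boxes of varying shape also underlie the dimension prints of Rogers [21] and the box dimension prints of Liu [17]. Covering numbers for families of anisotropic boxes are studied by Bénard and He [4] and, over the $p$-adic numbers, by Lou [18]. Hyperbolic wavelets [1] describe anisotropic regularity along fixed axes. Theorem 3.2 is in the spirit of the classification of intermediate dimensions in [3]. To our knowledge, neither that theorem nor the sharp formula of Theorem 3.3 has appeared before.

### 1.2 Practical problem

Roughness is often measured along lines, and the dimension of a planar field's graph is then taken to be one plus the dimension of its profiles [11]. This practice rests on a theorem of Hall and Davies [5, 12]. For a stationary planar field, under regularity conditions, the transects have the same fractal dimension in all directions but at most one. That theorem works through the variogram, which determines the dimension of a Gaussian field. Without Gaussianity, one would like to know how the box dimension itself depends on the direction. A transect is an extremely thin cell, so this is a case of our question.

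Section 2 expresses oscillation through level sets. Section 3 contains the theorems, a shrinkage estimator and the Gaussian case. Section 4 gives explicit cases and returns to transects. The longer proofs are in the appendices.

## 2. PRELIMINARIES

Throughout, $N\ge2$ and $x$ is a nonconstant continuous function on $\mathbf I=[0,1]^N$, with level sets $L_u=\{\mathbf t\in\mathbf I:x(\mathbf t)=u\}$. We write $\log$ for $\log_2$, $|E|$ for Lebesgue measure and $\circ$ for the coordinatewise product. The letters $C,c$ denote positive constants that do not depend on the resolution.

For a resolution $\mathbf j\in[0,\infty)^N$, put $j_\cdot=\sum_i j_i$ and $T_{\mathbf j}=\prod_i[-2^{-j_i},2^{-j_i}]$. For $g\in O(N)$, define

$$\mathrm{Osc}(x;\mathbf j,g)=\sum_R\mathrm{osc}(x;R\cap\mathbf I),$$

where $R$ runs over the cells $g\prod_i[k_i2^{-j_i},(k_i+1)2^{-j_i}]$, $\mathbf k\in\mathbb Z^N$. Here $\mathrm{osc}=\sup-\inf$, and it is zero on the empty set.

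The oscillation over a convex set is the length of the set of levels that it meets. Hence, for a symmetric convex body $K$, Fubini's theorem gives

$$V(x;K):=\int_{\mathbb R^N}\mathrm{osc}\big(x;(\mathbf t+K)\cap\mathbf I\big)\,d\mathbf t=\int_{\mathbb R}|L_u+K|\,du. \tag{1}$$

Likewise, Osc is the integral over $u$ of the number of cells that meet $L_u$. Therefore

$$V(x;gT_{\mathbf j})\asymp2^{-j_\cdot}\,\mathrm{Osc}(x;\mathbf j,g).$$

The functional $V$ is a seminorm in $x$ and increases with $K$. A bounded dilation of $K$ changes it by a bounded factor. Moreover, $V(x;gT_{\mathbf j})\le C\|x\|_\infty$, and

$$V(x;gT_{\mathbf j})\le CA\,2^{-\alpha j_{\min}}\quad\text{if }|x(\mathbf t)-x(\mathbf s)|\le A|\mathbf t-\mathbf s|^\alpha. \tag{2}$$

For a *shape* $\mathbf a\in(0,\infty)^N$, the oscillation exponent is

$$\omega(\mathbf a,g)=\liminf_{j\to\infty}\ -j^{-1}\log V(x;gT_{j\mathbf a}).$$

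It makes no difference whether $j$ is real or an integer.

We next define a quantity that does not involve $g$. The dyadic cubes $Q$ of level $l(Q)=l\ge0$ are taken half-open, and closed on the upper faces of $\mathbf I$, so that they partition $\mathbf I$. Put

$$\phi_{\mathbf j}(l)=2^{-\sum_i\min(l,j_i)},\qquad H_{\mathbf j}(E)=\min\sum_Q\phi_{\mathbf j}(l(Q)),$$

where the minimum is over covers of $E\subset\mathbf I$ by dyadic cubes. Note that $H_{\mathbf j}\le1$. Define

$$W(\mathbf j)=W(x;\mathbf j)=\int_{\mathbb R}H_{\mathbf j}(L_u)\,du,\qquad \omega^*(\mathbf a)=\liminf_{j\to\infty}\ -j^{-1}\log W(j\mathbf a).$$

Since $|Q+gT_{\mathbf j}|\le C\prod_i(2^{-l(Q)}+2^{-j_i})$, we have

$$|E+gT_{\mathbf j}|\le CH_{\mathbf j}(E)\quad\text{for every }g. \tag{3}$$

We use the following finite form of Frostman's lemma.

**Lemma 2.1.** *$H_{\mathbf j}(E)$ is the largest mass of a measure $\mu$ on $E$ such that $\mu(Q)\le\phi_{\mathbf j}(l(Q))$ for all dyadic $Q$. The maximum is attained by a finitely supported measure.*

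*Proof.* Such a measure has mass at most the cost of any cover. Conversely, $\phi_{\mathbf j}$ is constant from level $\lceil j_{\max}\rceil$ on. Give a cube of that level the value $2^{-j_\cdot}$ if it meets $E$, and $0$ otherwise. Give each larger cube the smaller of $\phi_{\mathbf j}(l(Q))$ and the sum of the values of its children. The value of $\mathbf I$ is then $H_{\mathbf j}(E)$. Distribute this mass downwards in proportion to the values, and place it on one point of $E$ in each final cube. ∎

The function $x$ is nonconstant on some line parallel to an axis. So, for all $u$ in some interval, a coordinate projection of $L_u$ contains a fixed open set. As $\phi_{\mathbf j}(l)\ge2^{-j_{\min}}2^{-(N-1)l}$, it follows that

$$W(\mathbf j)\ge c\,2^{-j_{\min}}. \tag{4}$$

For cubic cells, $H_{j\mathbf 1}(E)$ is $2^{-Nj}$ times the number of level-$j$ cubes that meet $E$. Thus $\omega(\mathbf 1,g)=\omega^*(\mathbf 1)$ for every $g$, and

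$$\overline{\dim}_{\rm B}\,G_x=N+1-\omega^*(\mathbf 1).$$

## 3. OSCILLATION ON RECTANGULAR GRIDS

### 3.1 Typical orientation

Let $\mathbb P$ be the Haar probability measure on $O(N)$.

**Theorem 3.1.** *(a) With $C$ depending only on $N$, we have $V(x;gT_{\mathbf j})\le CW(\mathbf j)$ for all $g$ and $\mathbf j$, and*

$$\mathbb P\{g:V(x;gT_{\mathbf j})\le W(\mathbf j)/M\}\le C(1+j_{\max})/M,\qquad M>0.$$

*(b) For all $g$ and $\mathbf a$, $\omega(\mathbf a,g)\ge\omega^*(\mathbf a)$. For almost every $g$, equality holds simultaneously for all $\mathbf a$.*

The proof is in Appendix A. Thus a special orientation can make a surface look smoother than it typically does, but never rougher.

### 3.2 Attainable exponents

For two shapes, define

$$d(\mathbf a,\mathbf b)=\max_{\ell\ge0}\ \sum_i\{\min(\ell,a_i)-\min(\ell,b_i)\}.$$

**Theorem 3.2.** *A function $\Omega$ on $(0,\infty)^N$ equals $\omega^*$ for some nonconstant continuous $x$ if and only if, for all $\mathbf a,\mathbf b$ and $r>0$,*

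1. *$\Omega(r\mathbf a)=r\,\Omega(\mathbf a)$;*
2. *$0\le\Omega(\mathbf a)\le a_{\min}$;*
3. *$\Omega(\mathbf a)-\Omega(\mathbf b)\le d(\mathbf a,\mathbf b)$.*

The proof is in Appendix B. Put $s=N+1-\overline{\dim}_{\rm B}G_x$ and $\bar a=a_\cdot/N$. Since $d(a_{\min}\mathbf 1,\mathbf a)=d(\mathbf a,\bar a\mathbf 1)=0$, the theorem gives

$$s\,a_{\min}\le\omega^*(\mathbf a)\le\min\{a_{\min},\ s\,\bar a\}. \tag{5}$$

Both $a_{\min}-b_{\min}$ and $a_\cdot-b_\cdot$ are at most $d(\mathbf a,\mathbf b)$. So both ends of (5), and their convex combinations, satisfy the three conditions. Every value allowed by (5) therefore occurs.

In particular, take a non-cubic shape with $0<\omega^*(\mathbf a)<a_{\min}$. This exponent is compatible with every $s$ between $\omega^*(\mathbf a)/\bar a$ and $\omega^*(\mathbf a)/a_{\min}$. The exponent on such a grid does not determine the box dimension, even for a typical orientation.

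### 3.3 Exceptional orientations

Order the shape so that $a_1\le\dots\le a_N$, and let

$$\mathcal E_\kappa=\{g\in O(N):\omega(\mathbf a,g)>\kappa\,\omega^*(\mathbf a)\}.$$

The body $gT_{j\mathbf a}$ contains a ball of radius $2^{-ja_N}$, so $\omega(\mathbf a,g)\le sa_N$. By (5), $\mathcal E_\kappa$ is empty for $\kappa\ge a_N/a_1$. For $1<\kappa<a_N/a_1$, define

$$\gamma_\ell=\max_{\rho>0}\frac{\sum_i\min\{\rho,(\ell-a_i)_+\}-\sum_i(\ell-\kappa a_i)_+}{\rho},\qquad \gamma=\inf_{\kappa a_1<\ell\le a_N}\gamma_\ell. \tag{6}$$

Taking $\rho=\ell-a_1$ shows that $\gamma>0$. Also $\gamma<N-1$, because $(\ell-a_N)_+=0$. Recall that $O(N)$ has dimension $\binom N2$.

**Theorem 3.3.** *Let $1<\kappa<a_N/a_1$.*

*(a) For every nonconstant continuous $x$,*

$$\dim_{\rm H}\mathcal E_\kappa\le\binom N2-\gamma .$$

*(b) For every $\delta>0$, there is a $\mathbb Z^N$-periodic function $x$, Hölder continuous of some positive order, for which*

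$$\dim_{\rm H}\mathcal E_\kappa\ge\binom N2-\gamma-\delta .$$

The proof is in Appendix C. In (6), $2^{\ell j}$ is the frequency at which the grid resonates with the level sets. The quantity $2^{-\rho j}$ is the scale at which the resonant orientations are covered most efficiently.

The examples in (b) give stationary fields. Shift the periodic function by a uniform random point of $\mathbf I$. Each level set is cut into at most $2^N$ pieces, which are translated, so (1) changes by a factor of at most $2^N$. Every sample path therefore has the same exponents as $x$.

### 3.4 Consistent estimation

The typical exponent can be computed without rotating the data. Let $\psi_{Q,e}$, $e\in\{0,1\}^N\setminus\{\mathbf 0\}$, be the $\pm1$-valued tensor Haar functions on $Q$. Put

$$w_{Q,e}=|Q|^{-1}\int_Qx\,\psi_{Q,e},\qquad w_Q=\max_e|w_{Q,e}|.$$

Let $E_{\mathbf j}(v)$ be the union of the cubes with $l(Q)\ge j_{\min}$ and $w_Q>v$, and define

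$$Z(\mathbf j)=\sup_{v>0}\ v\,H_{\mathbf j}\big(E_{\mathbf j}(v)\big). \tag{7}$$

The recursion in Lemma 2.1 evaluates $H_{\mathbf j}$. For cubic cells, (7) is a weak-type version of the normalized sum of wavelet suprema in Jaffard's formula [13].

Suppose that we observe

$$y(\mathbf l/n)=x(\mathbf l/n)+\varepsilon_{\mathbf l},\qquad\mathbf l\in\{0,\dots,n-1\}^N,$$

where $n=2^J$ and the errors are independent $N(0,\sigma^2)$ with $\sigma$ known. Put $n_*=n^N$. For $l(Q)=l<J$, average $y\,\psi_{Q,e}$ over the nodes in $Q$. Soft-threshold this average [7] at

$$\lambda_l=\sigma\,(2^{Nl+1}\ln n_*/n_*)^{1/2}.$$

Set all finer coefficients to zero, and let $\hat Z$ be (7) computed from the resulting coefficients.

**Theorem 3.4.** *Let $x$ be Hölder continuous of order $\alpha\in(0,1]$.*

*(a) For all $\mathbf j$,*

$$Z(\mathbf j)\le W(\mathbf j)\le C(1+j_{\max})^3\{Z(\mathbf j)+2^{-j_{\min}}\}.$$

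*(b) Fix $\mathbf a$. If $j_n\to\infty$ and $2^{-j_na_{\min}}\ge(\ln n_*/n_*)^{\alpha/(2\alpha+N)}$, then*

$$\hat\omega:=-\frac{\log\{\hat Z(j_n\mathbf a)+2^{-j_na_{\min}}\}}{j_n}=-\frac{\log W(j_n\mathbf a)}{j_n}+O_p\Big(\frac{\log j_n}{j_n}\Big).$$

*In particular, $\hat\omega\xrightarrow{p}\omega^*(\mathbf a)$ whenever the lower limit defining $\omega^*(\mathbf a)$ is a limit.*

The proof is in Appendix D.

### 3.5 Properties for the index-β family

Let $X$ be a continuous centred Gaussian field with stationary increments. Let $\sigma_X(\mathbf t)$ be the standard deviation of $X(\mathbf s+\mathbf t)-X(\mathbf s)$, and suppose that

$$\beta=\liminf_{\mathbf t\to\mathbf 0}\frac{\log\sigma_X(\mathbf t)}{\log|\mathbf t|}\in(0,1].$$

Then, almost surely, $\omega^*(\mathbf a)=\beta a_{\min}$ for all $\mathbf a$. These fields thus lie at the lower end of (5), where the shape of the cells adds no information.

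Indeed, the paths are Hölder of every order below $\beta$ [2, Chapter 8], so (2) gives $\omega^*(\mathbf a)\ge\beta a_{\min}$. For the reverse inequality, choose $\mathbf t_n\to\mathbf 0$ along which the lower limit is attained, with $|\mathbf t_n|\le2^{-n}$. Let $B=[\frac14,\frac34]^N$. The set of $\mathbf s\in B$ where $|X(\mathbf s+\mathbf t_n)-X(\mathbf s)|\le\sigma_X(\mathbf t_n)/n^2$ has expected measure at most $|B|/n^2$. By Markov's inequality and the Borel–Cantelli lemma, eventually

$$\int_B|X(\mathbf s+\mathbf t_n)-X(\mathbf s)|\,d\mathbf s\ge\frac{|B|\,\sigma_X(\mathbf t_n)}{2n^2}.$$

Choose $j$ with $2^{-ja_{\min}}=|\mathbf t_n|$, and turn the longest side of the cell along $\mathbf t_n$. The integral is then at most $V(X;gT_{j\mathbf a})\le CW(j\mathbf a)$, which proves the claim.

## 4. EXAMPLES

### 4.1 Explicit cases

Suppose that $p$ entries of $\mathbf a$ equal $1$ and the others equal $a>1$, where $1\le p<N$. The maximum in (6) is attained at $\rho=\ell-1$ and the infimum at $\ell=a$. Hence

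$$\gamma=p\,\frac{\kappa-1}{a-1}. \tag{8}$$

In the plane, the sharp bound is $\dim_{\rm H}\mathcal E_\kappa\le(a-\kappa)/(a-1)$. It decreases from $1$ to $0$ as $\kappa$ runs through $(1,a)$.

Theorem 3.2 also simplifies in the plane. The attainable functions $f(a)=\omega^*(1,a)$, $a\ge1$, are exactly those for which

$$0\le f\le1,\qquad f(a)\text{ is nondecreasing},\qquad f(a)/(1+a)\text{ is nonincreasing}.$$

For necessity, apply condition 3 to shapes with equal minima and to shapes with equal sums. For sufficiency, regard $a_{\min}f(a_{\max}/a_{\min})$ as a function of $a_{\min}$ and $a_\cdot$. It is locally Lipschitz, and its partial derivatives $f-(1+a)f'$ and $f'$ are nonnegative with sum at most one. This gives condition 3.

### 4.2 Practical problem (continued)

For a unit vector $\theta$, let $V_j(\theta)$ be the first integral in (1), with $K$ replaced by the segment $[-2^{-j},2^{-j}]\theta$. Consider the number of squares of side $2^{-j}$ needed to cover the profile of $x$ along a line. Its average over the lines in direction $\theta$ that meet $\mathbf I$ is of order $2^j+4^jV_j(\theta)$. The *pooled transect dimension* is therefore

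$$D(\theta)=\limsup_{j\to\infty}\ j^{-1}\log\{2^j+4^jV_j(\theta)\}.$$

**Corollary 4.1.** *Let $x$ be Hölder continuous of order $\alpha\in(0,1)$, and put $D^*=2-\omega^*(1,\alpha^{-1},\dots,\alpha^{-1})$. Then $D(\theta)\le D^*$ for every $\theta$, with equality for almost every $\theta$. For $1<\kappa<1/\alpha$,*

$$\dim_{\rm H}\{\theta:2-D(\theta)>\kappa(2-D^*)\}\le N-1-\frac{\alpha(\kappa-1)}{1-\alpha}.$$

*On the other hand, for every $\delta>0$ there is a stationary field with Hölder paths, of an order depending on $\delta$, such that every path satisfies*

$$\dim_{\rm H}\{\theta:D(\theta)<D^*\}\ge N-1-\delta.$$

*Proof.* Let $\mathbf a=(1,\alpha^{-1},\dots,\alpha^{-1})$, and let $g$ have first column $\theta$. If a translate of $gT_{j\mathbf a}$ lies in $\mathbf I$, the oscillations over it and over its axis differ by at most $C2^{-j}$. The translates that meet the boundary contribute $O(2^{-j})$ in total. Hence

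$$2-D(\theta)=\min\{1,\omega(\mathbf a,g)\}.$$

The map $g\mapsto\theta$ is a smooth fibre bundle, so taking preimages preserves null sets and codimension. Theorems 3.1 and 3.3(a), with (8), give the first assertions.

For the last assertion, use the construction of Appendix C.2 with $\mathbf a=(1,a,\dots,a)$, $a\ge2$, and $\ell=2$. Then $\gamma_\ell=\kappa-1$, which we take smaller than $\delta$. The constant $h<1$ of that construction and the Hölder order $\alpha=h/2$ do not depend on $a$. We may thus choose $a=1/\alpha$. On a set of codimension at most $\delta$ we obtain $\omega(\mathbf a,g)\ge h>\omega^*(\mathbf a)$, and so $D(\theta)<D^*$. A random shift makes the field stationary. ∎

For box counting, then, "all directions but one" has to be replaced by "almost all directions".

## 5. DISCUSSION

With cubic cells, the total oscillation gives the box dimension in every orientation. With elongated cells, it gives a different invariant of the surface. That invariant can be obtained from one randomly turned grid or, for Hölder surfaces, from the ordinary Haar coefficients. A grid whose axes are fixed in advance may report a smoother surface.

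Theorem 3.3 is sharp in terms of $\mathbf a$ and $\kappa$. Its nearly extremal examples have small exponents and small Hölder order, and we have not found the sharp bound when either is prescribed as well. Corollary 4.1 concerns pooled counts and says nothing about an individual line. We do not claim that the restriction on $j_n$ in Theorem 3.4 is optimal.

## APPENDIX A. PROOF OF THEOREM 3.1

For a unit vector $\mathbf e$ and positive numbers $r_i$,

$$\mathbb P\{g:|(g^{-1}\mathbf e)_i|\le r_i\text{ for all }i\}\le C\prod_i\min(1,r_i). \tag{9}$$

Indeed, $g^{-1}\mathbf e$ is uniform on the sphere. The cone from the origin over the relevant part of the sphere lies in the box with half-sides $\min(1,r_i)$.

Write $T^*_{\mathbf j}=\prod_i[-2^{j_i},2^{j_i}]$. The next estimate compares two resolutions, and is used again in Appendix C.

**Proposition A.1.** *Let $\mathbf j,\mathbf k$ be resolutions. Let $\nu$ be a probability measure on $O(N)$ such that*

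$$\nu\{g:\xi\in gT^*_{\mathbf j}\}\le A\,2^{-\sum_i(\log|\xi|-k_i)_+}\quad\text{for all }\xi\ne0. \tag{10}$$

*Then, with $C$ depending only on $N$,*

$$\nu\{g:V(x;gT_{\mathbf j})\le W(\mathbf k)/M\}\le CA(1+j_{\max})/M.$$

*Proof.* Let $E\subset\mathbf I$ be compact and nonempty, and put $H=H_{\mathbf k}(E)$. Let $\mu$ be the measure given by Lemma 2.1 at resolution $\mathbf k$. Fix an integrable $\Phi\ge0$ with $\Phi\ge1$ on $[-1,1]^N$ and $\hat\Phi$ supported in $[-1,1]^N$.

The function $f=\mu*1_{gT_{\mathbf j}}$ is supported on $E+gT_{\mathbf j}$ and has integral $H|T_{\mathbf j}|$. It is dominated by the convolution of $\mu$ with $\mathbf t\mapsto\Phi(2^{\mathbf j}\circ g^{-1}\mathbf t)$. The Cauchy–Schwarz inequality and Plancherel's theorem give

$$\frac{H^2}{|E+gT_{\mathbf j}|}\le\frac{\|f\|_2^2}{|T_{\mathbf j}|^2}\le C\int_{gT^*_{\mathbf j}}|\hat\mu(\xi)|^2\,d\xi. \tag{11}$$

For each integer $l\ge0$, comparison with a Gaussian kernel gives

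$$\int_{|\xi|\le2^l}|\hat\mu|^2\le C2^{Nl}\iint e^{-\pi4^l|\mathbf t-\mathbf s|^2}d\mu\,d\mu\le C2^{Nl}H\phi_{\mathbf k}(l)=CH\,2^{\sum_i(l-k_i)_+}.$$

Integrate (11) with respect to $\nu$. By (10), the unit ball and each dyadic shell contribute at most $CAH$. Only $C(1+j_{\max})$ shells occur, so

$$\int\frac{H^2}{|E+gT_{\mathbf j}|}\,d\nu(g)\le CA(1+j_{\max})H.$$

Apply this to $E=L_u$ and integrate over the range of $x$. By (1) and the Cauchy–Schwarz inequality,

$$W(\mathbf k)^2\le V(x;gT_{\mathbf j})\int\frac{H_{\mathbf k}(L_u)^2}{|L_u+gT_{\mathbf j}|}\,du.$$

Hence $\int W(\mathbf k)/V(x;gT_{\mathbf j})\,d\nu\le CA(1+j_{\max})$, and Markov's inequality finishes the proof. ∎

The first assertion of Theorem 3.1(a) follows from (1) and (3). By (9), $\nu=\mathbb P$ satisfies (10) with $\mathbf k=\mathbf j$, which gives the second.

For (b), take $M=(1+j_{\max})^{N+2}$ and apply the Borel–Cantelli lemma over $\mathbf j\in\mathbb N^N$. For almost every $g$, we get $V(x;gT_{\mathbf j})\ge W(\mathbf j)/M$ for all but finitely many $\mathbf j$. Rounding $j\mathbf a$ to an integer vector changes $V$ and $W$ by bounded factors, so (b) follows. ∎

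## APPENDIX B. PROOF OF THEOREM 3.2

Condition 1 is immediate for $\omega^*$. Condition 2 follows from (4) and the boundedness of $W$. Condition 3 follows from $\phi_{j\mathbf a}\ge2^{-jd(\mathbf a,\mathbf b)}\phi_{j\mathbf b}$.

For the converse, we need to prevent cancellation in a series.

**Lemma B.1.** *Let $x_1,x_2,\dots$ be continuous with $\sum\|x_m\|_\infty<\infty$. Let $K_m$ be symmetric convex bodies with $V(x_m;K_m)>0$, and let countably many infinite sets of indices be given. There are signs such that $x=\sum\pm x_m$ satisfies $V(x;K_m)>\frac12V(x_m;K_m)$ for infinitely many $m$ in each of these sets.*

*Proof.* Whatever the other signs are, the triangle inequality shows that one choice of the $m$th sign gives $V(x;K_m)\ge V(x_m;K_m)$. Also, $V(x;K_m)$ depends continuously on the sign sequence in the product topology. So the sequences for which the required inequality holds for some $m\ge n$ in a given set form an open dense set. Apply Baire's theorem. ∎

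For $\mathbf k\in\{1,2,\dots\}^N$, let $\Lambda_{\mathbf k}=\prod_i2^{-k_i}\mathbb Z$ and $r=2^{-k_\cdot-2}$. Define

$$x_{\mathbf k}(\mathbf t)=\big(1-\mathrm{dist}(\mathbf t,\Lambda_{\mathbf k})/r\big)_+.$$

On $\mathbf I$, this is a sum of at most $C2^{k_\cdot}$ disjoint tents of radius $r$. It equals one at the vertices of the unrotated cells of resolution $\mathbf k$, and zero at their centres. Thus $V(x_{\mathbf k};T_{\mathbf k})\ge c$.

We claim that, uniformly in $\mathbf j$, $\mathbf k$ and $g$,

$$V(x_{\mathbf k};gT_{\mathbf j})\le C\{2^{-d(\mathbf j,\mathbf k)}+2^{-j_{\min}}\}. \tag{12}$$

Suppose first that $r\le2^{-j_{\max}}$. For $0\le\ell\le j_{\max}$, the support in $\mathbf I$ is covered by $C2^{\sum\min(\ell,k_i)}$ cubes of side $2^{-\ell}$. This gives

$$V(x_{\mathbf k};gT_{\mathbf j})\le C\,2^{\sum_i\min(\ell,k_i)-\sum_i\min(\ell,j_i)}.$$

The maximum defining $d(\mathbf j,\mathbf k)$ is attained in this range of $\ell$, so (12) holds.

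If $2^{-j_{\max}}<r\le2^{-j_{\min}}$, each tent contributes at most $C\prod_i\max(r,2^{-j_i})\le Cr2^{-j_{\min}}$. If $r>2^{-j_{\min}}$, the Lipschitz bound shows that each tent contributes at most $Cr^{N-1}2^{-j_{\min}}\le Cr2^{-j_{\min}}$. Since $2^{k_\cdot}r\le1$, (12) holds in these cases too.

Given $\Omega$ satisfying conditions 1–3, put

$$x=\sum_{\mathbf k}\pm\,k_\cdot^{-N-1}2^{-\Omega(\mathbf k)}x_{\mathbf k}.$$

By (12) and conditions 2 and 3, $V(x;gT_{\mathbf j})\le C2^{-\Omega(\mathbf j)}$ for all $g$ and all $\mathbf j$ with positive entries.

Choose the signs by Lemma B.1, with the bodies $T_{\mathbf k}$ and the rays $\{n\mathbf k:n\ge1\}$ as index sets. Then $x$ is nonconstant and $\omega^*(\mathbf k)\le\omega(\mathbf k,\mathrm{Id})\le\Omega(\mathbf k)$ for every integer shape. The previous bound and Theorem 3.1 give $\omega^*\ge\Omega$. Both functions are homogeneous, and both are continuous because $d(\mathbf a,\mathbf b)\le\sum_i|a_i-b_i|$. Hence $\omega^*=\Omega$. ∎

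## APPENDIX C. PROOF OF THEOREM 3.3

For a given $\ell$, write

$$b_i=(\ell-a_i)_+,\qquad m=\sum_i(\ell-\kappa a_i)_+,\qquad \Delta=\binom N2.$$

### C.1 The upper bound

Suppose that the Borel set $\mathcal E_\kappa$ has dimension greater than $\Delta-\gamma$. By Frostman's lemma [19, Chapter 8], it carries a probability measure $\nu$ with $\nu(B(g,r))\le Cr^{\Delta-\gamma}$. Balls are taken in the operator norm. We verify (10) for the resolutions $j\mathbf a$ and $\kappa j\mathbf a$, with $A$ independent of $j$.

Write $|\xi|=2^{\ell j}$ and $S=\{g:\xi\in gT^*_{j\mathbf a}\}$. The bound is trivial if $\ell\le\kappa a_1$, and $S$ is empty if $|\xi|>\sqrt N\,2^{a_Nj}$. Shrinking $\xi$ by a bounded factor enlarges $S$ and changes the required bound by a bounded factor. So we may assume that $\kappa a_1<\ell\le a_N$.

By (6), there is $\rho>0$ with

$$\sum_i\min(\rho,b_i)-m\ge\gamma\rho.$$

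Put $r=2^{-\rho j}$. Every $g$ within distance $r$ of $S$ satisfies $|(g^{-1}\xi)_i|/|\xi|\le2^{-b_ij}+r$ for all $i$. By (9), this neighbourhood has Haar measure at most $C2^{-j\sum\min(\rho,b_i)}$. Thus $S$ is covered by $Cr^{-\Delta}2^{-j\sum\min(\rho,b_i)}$ balls of radius $2r$, and

$$\nu(S)\le Cr^{-\gamma}\,2^{-j\sum\min(\rho,b_i)}\le C2^{-jm}.$$

This is (10). Apply Proposition A.1 with $M=j^3$, and then the Borel–Cantelli lemma. For $\nu$-almost every $g$,

$$V(x;gT_{j\mathbf a})\ge j^{-3}\,W(\kappa j\mathbf a)\quad\text{for all large }j.$$

Hence $\omega(\mathbf a,g)\le\kappa\,\omega^*(\mathbf a)$, which contradicts $\nu(\mathcal E_\kappa)=1$. ∎

### C.2 Sharpness

Fix $\ell\in(\kappa a_1,a_N]$ and let $p=\#\{i:a_i<\ell\}$. Then $1\le p\le N-1$ and $0<\gamma_\ell<p$. Fix $\gamma'\in(\gamma_\ell,p)$. It suffices to construct $x$ with $\dim_{\rm H}\mathcal E_\kappa\ge\Delta-\gamma'$.

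**Step 1: the surface.** For $\kappa'>\kappa$ and $\epsilon>0$, put

$$m'=\sum_i(\ell-\kappa'a_i)_+,\qquad\tau=\frac{m'-N\epsilon}{p},\qquad q=\ell-\epsilon-\tau.$$

As $\kappa'\downarrow\kappa$ and $\epsilon\downarrow0$, we have $p\tau\to m>0$. We can therefore choose them so that $\kappa'a_1<\ell$, the numbers $\tau$ and $q$ are positive and rational, and, for some $\eta>0$,

$$\sum_{i\le p}\min(\rho,b_i)-p\tau-\gamma'\rho\le-\eta\rho\qquad\text{for all }\rho\ge\tau. \tag{13}$$

Let $\mathbf q$ have its first $p$ entries equal to $q$ and the others equal to $\ell-\epsilon$. Then

$$q_\cdot=N\ell-m'=\sum_i\min(\ell,\kappa'a_i).$$

Put $j_n=n!$. We use only $n$ so large that $j_n\mathbf q$ is an integer vector and $2^{-\epsilon j_n}\le1/4$. Define

$$x_n(\mathbf t)=\big(1-2^{\ell j_n}\mathrm{dist}(\mathbf t,\Lambda_{j_n\mathbf q})\big)_+,\qquad x=\sum_n\pm2^{-hj_n}x_n,\qquad h=\frac{a_1\epsilon}{\ell+\epsilon}.$$

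The tents in each $x_n$ are disjoint. The function $x$ is $\mathbb Z^N$-periodic. It is Hölder of order $h/\ell<1$, since the increment of its $n$th term is at most $2^{-hj_n}\min(1,2^{\ell j_n}|\mathbf t-\mathbf s|)$. The choice of $\kappa'$, $\epsilon$ and $h$ depends on $\mathbf a$ only through the numbers $\min(\ell,a_i)$.

**Step 2: the typical exponent.** Write $j=j_n$. For $u\in[\frac14,\frac34]$, the level set $\{x_n=u\}$ contains a sphere of radius $\asymp2^{-\ell j}$ about each interior node. There are $\asymp2^{jq_\cdot}$ such nodes. Let $\mu$ be the normalized surface measure on the union of these spheres. For a dyadic cube of level $\ell'j$,

$$\mu(Q)\le C\begin{cases}2^{-j\sum_i\min(\ell',q_i)},&\ell'\le\ell,\\ 2^{-j\{q_\cdot+(N-1)(\ell'-\ell)\}},&\ell'>\ell.\end{cases} \tag{14}$$

We check that both bounds are at most $C\phi_{\kappa'j\mathbf a}(\ell'j)$. In the first case,

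$$\sum_i\min(\ell',q_i)=\min\{N\ell',\ pq+(N-p)\ell',\ q_\cdot\}.$$

Each of the three terms is at least $\sum_i\min(\ell',\kappa'a_i)$. For the middle term, use

$$pq\ge p\ell-m'=\sum_{i\le p}\min(\ell,\kappa'a_i).$$

In the second case, $\sum_i\min(\ell',\kappa'a_i)$ equals $q_\cdot$ at $\ell'=\ell$. Afterwards its slope is at most $N-1$, because $\kappa'a_1<\ell$.

Lemma 2.1 now gives $W(x_n;\kappa'j_n\mathbf a)\ge c$. By Theorem 3.1(a), some $g_n$ satisfies $V(x_n;g_nT_{\kappa'j_n\mathbf a})\ge c/j_n$. Choose the signs in $x$ by Lemma B.1 for these bodies. Then $W(x;\kappa'j_n\mathbf a)\ge c\,2^{-hj_n}/j_n$ infinitely often, so

$$\omega^*(\mathbf a)\le h/\kappa'. \tag{15}$$

**Step 3: resonant orientations are exceptional.** Let $G$ be an invertible matrix with columns $G_i$. Call it *resonant* if there is $C$ such that, for all large $n$, some $\mathbf z\in2^{-\tau j_n}\mathbb Z^p$ with $|\mathbf z|\le C$ satisfies

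$$|\langle G_i,(\mathbf z,1,0,\dots,0)\rangle|\le C2^{-b_ij_n},\qquad i\le p. \tag{16}$$

Let $g\in O(N)$ be resonant, and put $\xi=2^{(\ell-\epsilon)j_n}(\mathbf z,1,0,\dots,0)$. The product $\xi\cdot\mathbf t$ is an integer on $\Lambda_{j_n\mathbf q}$. Since $a_i+b_i\ge\ell$ for every $i$, and $b_i=0$ for $i>p$, each $\mathbf t\in\operatorname{supp}x_n+gT_{j_n\mathbf a}$ satisfies

$$\mathrm{dist}(\xi\cdot\mathbf t,\mathbb Z)\le|\xi|2^{-\ell j_n}+\sum_i|\langle\xi,g\mathbf e_i\rangle|\,2^{-a_ij_n}\le C2^{-\epsilon j_n},$$

where $\mathbf e_i$ are the coordinate vectors. Within a bounded region, such points form a set of measure at most $C2^{-\epsilon j_n}$. Thus $V(x_n;gT_{j_n\mathbf a})\le C2^{-\epsilon j_n}$ for all $n$, with $C$ depending on $g$.

For $j\ge j_n$, monotonicity and (2) give

$$V(x_n;gT_{j\mathbf a})\le C\min\{2^{-\epsilon j_n},\,2^{\ell j_n-a_1j}\}\le C2^{-hj}.$$

The last step takes the geometric mean with weights $\ell/(\ell+\epsilon)$ and $\epsilon/(\ell+\epsilon)$. The terms of $x$ with $j_n>j$ have total supremum norm at most $C2^{-hj}$. Summing, we get $V(x;gT_{j\mathbf a})\le C2^{-hj}$. By (15),

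$$\omega(\mathbf a,g)\ge h>\kappa\,\omega^*(\mathbf a).$$

It remains to show that the resonant orientations have codimension at most $\gamma'$.

**Step 4: coordinates.** Since $b_1\ge\dots\ge b_p$, resonance is preserved under right multiplication by invertible upper triangular matrices. By the Gram–Schmidt decomposition, the resonant set has the same codimension in $GL(N)$ as in $O(N)$.

Let $A$ be the $p\times p$ matrix whose $i$th row consists of the first $p$ entries of $G_i$. Let $\mathbf v\in\mathbb R^p$ consist of the $(p+1)$th entries of $G_1,\dots,G_p$. Where $A$ is invertible, write

$$A=LU,\qquad\mathbf v=-A\mathbf y,$$

with $U\in O(p)$ and $L$ lower triangular with positive diagonal. Then $U$, $\mathbf y$, $L$ and the remaining entries of $G$ are smooth coordinates. Every $(U,\mathbf y)$ occurs for some invertible $G$. The inner products in (16) are the entries of $LU(\mathbf z-\mathbf y)$.

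Let $\mathcal S$ be the set of $(U,\mathbf y)\in O(p)\times[0,1]^p$ such that, for all large $n$,

$$U(\mathbf y-\mathbf z)\in\prod_{i\le p}[-2^{-b_ij_n},2^{-b_ij_n}]\quad\text{for some }\mathbf z\in2^{-\tau j_n}\mathbb Z^p.$$

Because $L$ is lower triangular, $G$ is resonant whenever $(U,\mathbf y)\in\mathcal S$. So it suffices to show that $\mathcal S$ has codimension at most $\gamma'$ in $O(p)\times[0,1]^p$. By the fibre inequality for Hausdorff measures [19, Theorem 7.7], this follows if the section $\mathcal S_U$ has dimension at least $p-\gamma'$ for almost every $U$.

**Step 5: the sections.** Let $\chi$ be a smooth probability density supported in $[-1,1]^p$, and put $\mathbf b=(b_1,\dots,b_p)$. With $j=j_n$, define a function on the torus $\mathbb R^p/\mathbb Z^p$ by

$$f_n(\mathbf y)=2^{j(b_\cdot-p\tau)}\sum_{\mathbf z\in2^{-\tau j}\mathbb Z^p}\chi\big(2^{j\mathbf b}\circ U(\mathbf y-\mathbf z)\big).$$

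Its Fourier coefficient at $\zeta$ is $\hat\chi(2^{-j\mathbf b}\circ U\zeta)$ if $\zeta\in2^{\tau j}\mathbb Z^p$, and zero otherwise. In particular, its mean is one. We use the norm

$$\|f\|^2=\sum_{\zeta\in\mathbb Z^p}(1+|\zeta|)^{-\gamma'}|\hat f(\zeta)|^2.$$

The rapid decay of $\hat\chi$, together with (9) in dimension $p$, gives

$$\mathbb E_U\,|\hat\chi(2^{-j\mathbf b}\circ U\zeta)|^2\le C\prod_{i\le p}\min(1,2^{jb_i}/|\zeta|).$$

A dyadic shell $|\zeta|\asymp2^{\rho j}$, with $\rho\ge\tau$, contains at most $C2^{pj(\rho-\tau)}$ points of $2^{\tau j}\mathbb Z^p$. By (13), its contribution to $\mathbb E_U\|f_n-1\|^2$ is at most

$$C\,2^{j\{\sum_i\min(\rho,b_i)-p\tau-\gamma'\rho\}}\le C2^{-\eta\rho j}.$$

Summing over the shells gives $\mathbb E_U\|f_n-1\|^2\le C2^{-\eta\tau j_n}$. Hence, for almost every $U$,

$$\|f_n-1\|\le2^{-\eta\tau j_n/4}\quad\text{for all large }n.$$

Fix such a $U$, and put $[F]=\sum_\zeta(1+|\zeta|)^{\gamma'/2}|\hat F(\zeta)|$. The inequality $1+|\zeta+\zeta'|\le(1+|\zeta|)(1+|\zeta'|)$ and Young's inequality give

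$$\|Ff\|\le[F]\,\|f\|,\qquad[FF']\le[F]\,[F'].$$

Also $[f_n]\le2^{Cj_n}$, by the decay of $\hat\chi$. Let $F_n=f_{n_1}\cdots f_n$, with $F_{n_1-1}=1$. Since $\sum_{k<n}j_k\le2j_n/n$,

$$\|F_n-F_{n-1}\|\le2^{2Cj_n/n-\eta\tau j_n/4}.$$

For large $n_1$, these bounds sum to less than $1/2$. The nonnegative functions $F_n$ therefore converge, in norm and weakly, to a measure of mass at least $1/2$ and of finite norm. This measure is supported in $\bigcap_{n\ge n_1}\operatorname{supp}f_n$, which is contained in $\mathcal S_U$ modulo $\mathbb Z^p$.

A measure on the torus with finite norm has finite Riesz energy of order $p-\gamma'$ [20, Chapter 3]. Its support thus has Hausdorff dimension at least $p-\gamma'$. This completes the proof. ∎

## APPENDIX D. PROOF OF THEOREM 3.4

**Lower bound in (a).** Fix $v>0$, and write $E_{\mathbf j}(v)$ as the disjoint union of the maximal cubes $Q$ in its definition. Let $\mu$ be the measure of Lemma 2.1 for this set.

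For each such $Q$, of side $r_Q$, choose $e$ with $|w_{Q,e}|>v$ and a coordinate $i$ with $e_i=1$. Let $\pi_Q$ be the projection along that coordinate. The function $\psi_{Q,e}$ has mean zero on each line in this direction. So the mean oscillation of $x$ along these lines in $Q$ exceeds $v$, that is,

$$r_Q^{1-N}\int|\pi_Q(L_u\cap Q)|\,du>v. \tag{17}$$

We claim that

$$\sum_Q\mu(Q)\,r_Q^{1-N}\,|\pi_Q(L_u\cap Q)|\le H_{\mathbf j}(L_u). \tag{18}$$

Take an optimal cover of $L_u$ by disjoint dyadic cubes $Q'$. The cubes $Q$ contained in a given $Q'$ contribute at most $\mu(Q')\le\phi_{\mathbf j}(l(Q'))$. Any other $Q$ contributes at most

$$\sum_{Q'\subsetneq Q}\phi_{\mathbf j}(l(Q))\,(r_{Q'}/r_Q)^{N-1}\le\sum_{Q'\subsetneq Q}\phi_{\mathbf j}(l(Q')),$$

where the inequality uses $l(Q)\ge j_{\min}$. No $Q'$ is used twice, so (18) holds. Integrating it and using (17) gives $vH_{\mathbf j}(E_{\mathbf j}(v))\le W(\mathbf j)$.

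**Upper bound in (a).** Let $R=(\mathbf t+gT_{\mathbf j})\cap\mathbf I$. Let $M(\mathbf t)$ be the supremum of $w_Q$ over the cubes of level at least $j_{\min}$ that meet $R$, and zero if there are none.

The set $R$ meets boundedly many cubes $Q$ of level $\lceil j_{\min}\rceil$, and the interval $x(R)$ is covered by the sets $x(R\cap Q)$. Expand $x$ in Haar functions on each of these cubes. Since $w_Q\le C2^{-\alpha l(Q)}$, the levels beyond $j_{\min}/\alpha$ contribute at most $C2^{-j_{\min}}$. Therefore

$$\mathrm{osc}(x;R)\le C(1+j_{\min})M(\mathbf t)+C2^{-j_{\min}}.$$

We have $\{M>v\}=E_{\mathbf j}(v)+gT_{\mathbf j}$. By (3), this set has measure at most $C\min\{1,Z(\mathbf j)/v\}$. As $M$ is bounded,

$$\int M\le C2^{-j_{\min}}+C(1+j_{\min})Z(\mathbf j).$$

Thus $V(x;gT_{\mathbf j})\le C(1+j_{\min})^2\{Z(\mathbf j)+2^{-j_{\min}}\}$ for every $g$. Theorem 3.1(a) gives the stated bound on $W$.

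**Part (b).** Put $\epsilon_n=(\ln n_*/n_*)^{\alpha/(2\alpha+N)}$. The expectation of an empirical coefficient of level $l$ is $O(2^{-\alpha l})$, and it differs from $w_{Q,e}$ by $O(n^{-\alpha})$.

There are fewer than $n_*$ empirical coefficients. By the Gaussian tail bound, with probability tending to one, the noise in each of them is at most its threshold. On this event, each thresholded coefficient differs from $w_{Q,e}$ by at most

$$C\min(\lambda_l,2^{-\alpha l})+Cn^{-\alpha}\le C\epsilon_n.$$

The same bound holds at levels $l\ge J$, where $w_Q\le Cn^{-\alpha}$.

Since $H_{\mathbf j}\le1$, changing every $w_Q$ by at most $C\epsilon_n$ changes (7) by at most $C\epsilon_n$. The assumption on $j_n$ then gives

$$\hat Z(j_n\mathbf a)+2^{-j_na_{\min}}\asymp Z(j_n\mathbf a)+2^{-j_na_{\min}}.$$

By (a) and (4), the logarithm of the right side is $\log W(j_n\mathbf a)+O(\log j_n)$. ∎
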